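# Doubly-Robust Estimation under Correlated Examination: A Sharp Asymptotic Variance Factor of Two for Top-Down Scanning with Known Position-Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical doubly-robust (DR) estimation uses the observed treatment. In click-based learning to rank the treatment is examination, which is not logged, so the DR estimator of Oosterhuis (2023) substitutes its expectation per rank. We determine how far this substitution can be improved when the bias parameters are known and examination is independent of the user's click decisions. Our benchmark is $V/N$, the variance of DR on $N$ impressions with exact regression estimates and uncorrelated clicks. If users scan a ranking of length $K$ down to a random depth, the actual variance of DR can approach $KV/N$. Under deterministic logging, no estimator that is unbiased for every joint examination distribution does better.

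For scanning users, we construct an estimator that is exactly unbiased under the same per-item condition as DR. With exact regression estimates, its variance is at most $(2+O(1/N))V/N$ for every logging policy. With correct propensities, a self-tuned version has asymptotic factor at most $2$ for all relevances. No unbiased estimator can guarantee a smaller constant. More generally, suppose the examined set has a known distribution whose support has VC dimension $h$. With exact regression estimates and click probabilities at most $1/2$, the optimal worst-case asymptotic factor is $\Theta(h)$.

## 1 Introduction

Unbiased learning to rank (LTR) estimates ranking quality from clicks, correcting for how often each position is examined [12]. Inverse-propensity-scoring (IPS) makes this correction but can have high variance. DR estimation is the usual remedy [4], yet it requires knowing which items received the treatment. A missing click does not reveal whether the item was examined.

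Oosterhuis [15] overcame this obstacle by using the expected treatment at each rank. Given the bias parameters, the resulting estimator is unbiased whenever each item has a correct propensity or a correct regression estimate. This leaves open how much is lost by using the expected treatment, and how much of the loss can be recovered from clicks alone.

The answer depends on how examinations within one impression are related. The click model in [15] specifies each position separately, and the variance expression given there has no covariances between items. But a user who leaves early misses all remaining items at once. The errors of the expected treatment then have the same sign, and the variance can be almost $K$ times the stated expression.

The same dependence supplies information: a click low in the ranking proves that a scanning user examined everything above it. Our main contribution is an estimator that combines this evidence with the expected treatment. For scanning users with known bias parameters, it keeps the unbiasedness condition of DR. With exact regression estimates, it reduces the worst-case asymptotic factor from $K$ to $2$. This holds even under deterministic logging, where unclipped DR coincides with IPS.

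We also prove that the constant $2$ is optimal among unbiased estimators, and that some assumption on joint examination is necessary. For other known examination distributions, we find the optimal worst-case factor up to a constant in terms of VC dimension, provided click probabilities are bounded away from one.

### 1.1 Structure of the Paper

Section 2 reviews earlier work, Section 3 defines the setting, and Section 4 examines the existing DR estimator. Section 5 introduces our estimator, and Section 6 gives the limits of further improvement. Section 7 concludes. All theorems are proved in the appendices.

## 2 Related Work

IPS estimation for position-bias [12] was extended to trust-bias by Agarwal et al. [1] and Vardasbi et al. [19]. The DR estimator of Oosterhuis [15] is the closest work to ours. Oosterhuis [14] also characterized the limits of estimators that transform each item's clicks separately. Our estimator lies outside that class, because it combines positions and impressions.

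Recent variance reductions for ranking evaluation address other sources of noise. Iguchi and Kishimoto [9] combine regression with adaptive action weights, and Jeunen and Gupta [11] optimize additive baselines per position. Tanaka et al. [17] handle deterministic logging for post-click rewards, where the click is an observed treatment. Cascade corrections [2, 18] condition propensities on clicks *above* an item, in models where clicking changes later examination.

Our scanning model is the scroll-depth model of Jeunen [10]; its geometric case underlies rank-biased precision [13]. Treating items above the last click as examined is an old idea in click modeling [6], and it parallels the use of later sightings in capture–recapture [3].

Our proofs borrow several tools. The orthogonal systems in Appendix A are discrete forward and backward versions of the hazard representation of Efron and Johnstone [5]. Removing second-order bias with a U-statistic follows Robins et al. [16]. We also use the symmetrization argument of Halmos [7] and double sampling [8]. To our knowledge, our estimator, the sharp constant and the VC characterization are new.

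## 3 Problem Definition

### 3.1 User Behavior Assumptions

Each item $d$ in a finite set $D$ has a relevance $R_d\in(0,1)$. A ranking $y$ displays $K$ items. The user examines a random set of positions $O$, whose distribution $Q$ does not depend on $y$. We write $O_k=\mathbb 1[k\in O]$ and $e_k=P(O_k=1)>0$. The click at position $k$ is

$$c_k=O_kY_k,\qquad Y_k\sim\text{Bernoulli}(q_k),\qquad q_k=\epsilon_k^-+(\epsilon_k^+-\epsilon_k^-)R_{y_k},\tag{1}$$

where $0\le\epsilon_k^-<\epsilon_k^+\le1$. Given $y$, the click decisions $Y_k$ are independent of each other and of $O$.

The click probabilities follow the affine model of [15]:

$$p_k=e_kq_k=\alpha_kR_{y_k}+\beta_k,\qquad \alpha_k=e_k(\epsilon_k^+-\epsilon_k^-),\qquad\beta_k=e_k\epsilon_k^-.$$

We assume throughout that $e_k,\alpha_k,\beta_k$ are known. When $\epsilon_k^+=1$, knowing $e_k=\alpha_k+\beta_k$ is no extra requirement. *No trust-bias* means $\epsilon_k^-=0$ and $\epsilon_k^+=1$.

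A user is **scanning** if $O=\{1,\dots,T\}$ for an unobserved depth $T\in\{0,\dots,K\}$. Every nonincreasing sequence $(e_k)$ determines exactly one scanning distribution.

### 3.2 Definition of the Estimation Goal

We estimate $\mathcal R=\sum_d\omega_dR_d$. The ECP metric of a policy $\pi$, its expected number of clicks on preferred items, has weights $\omega_d=\sum_k\pi(k\mid d)(\alpha_k+\beta_k)$ [15]. Our upper bounds allow arbitrary real weights, so they also cover differences between policies. Our hard instances use ECP weights.

### 3.3 Logged Click Data

The log contains $N\ge2$ independent impressions $(y_i,c_i)$ with $y_i\sim\pi_0$. The propensity of $d$ is $\rho_d=\sum_k\pi_0(k\mid d)\alpha_k$. Estimates $\hat\rho_d>0$, possibly clipped, and $\hat R_d\in[0,1]$ are fixed independently of the log. Other hatted probabilities are computed from $\hat R$. We write $w_d=\omega_d/\hat\rho_d$.

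*Deterministic logging* means that $D=\{1,\dots,K\}$, item $k$ always occupies position $k$, and $\hat\rho_k=\alpha_k$. In lower bounds, an *unbiased estimator* is any function of the log with mean $\mathcal R$ for every $R\in(0,1)^D$.

## 4 Background: Estimation with the Expected Treatment

### 4.1 The Existing Doubly-Robust Estimator

Let $r_i(d)=(c_{ik}-\hat p_{ik})/\hat\rho_d$ if impression $i$ displays $d$ at position $k$, and let $r_i(d)=0$ if it does not display $d$. The estimator of [15] is

$$\hat{\mathcal R}_{\rm DR}=\sum_d\omega_d\Big(\hat R_d+\frac1N\sum_i r_i(d)\Big).$$

Its relevance estimate for $d$ has bias $\zeta_d=(\rho_d/\hat\rho_d-1)(R_d-\hat R_d)$. It is therefore unbiased when

$$\forall d\in D,\quad \hat\rho_d=\rho_d\ \lor\ \hat R_d=R_d.\tag{2}$$

At $\hat R=R$, the variance expression in [15, Appendix C] equals $V/N$, where

$$V=\mathbb E_{y\sim\pi_0}\sum_k w_{y_k}^2\,p_k(1-p_k).\tag{3}$$

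This benchmark is close to what observing the treatment would give. Replacing $c_k-\hat p_k$ by $O_k(c_k-\hat q_k)$ yields the classical DR estimator. Its variance at $\hat R=R$ is Eq. 3 divided by $N$, with $1-q_k$ in place of $1-p_k$. It thus lies between $(1-q_{\max})V/N$ and $V/N$.

### 4.2 The Effect of Correlated Examination

At $\hat R=R$, expanding the square gives

$$N\,\mathbb V[\hat{\mathcal R}_{\rm DR}]=V+2\,\mathbb E_y\sum_{j<k}w_{y_j}w_{y_k}q_jq_k\operatorname{Cov}(O_j,O_k).\tag{4}$$

By Cauchy–Schwarz this is at most $KV$. For scanning users, $\operatorname{Cov}(O_j,O_k)=e_k(1-e_j)$.

Consider the **all-or-nothing instance**: logging is deterministic, there is no trust-bias, and the user examines everything with probability $e<1$ and nothing otherwise. The ECP weights are $\omega_k=e$. If all relevances equal $q$, then

$$\frac{N\,\mathbb V[\hat{\mathcal R}_{\rm DR}]}{V}=1+(K-1)\frac{q(1-e)}{1-eq}\ \longrightarrow\ K\qquad(q\to1).\tag{5}$$

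Ordinary bias curves show the same growth. The full-ranking parameters of [15] have $e_k=25/(k+4)^2$, with $q_k$ and $\alpha_k/e_k$ bounded below. Take scanning users, deterministic logging and equal weights $\omega$. Then $V=O(\omega^2K^3)$, while the second term of Eq. 4 has order $\omega^2K^4$.

## 5 Method: Doubly-Robust Estimation with the Last Click

This section assumes scanning users.

### 5.1 The Last-Click Estimator

Let $L$ be the last clicked position, with $L=0$ if there is none, and put $Z_k=\mathbb 1[L>k]$. The event $Z_k=1$ proves that position $k$ was examined, and it is independent of $Y_k$. Its probability $g_k$ satisfies

$$g_K=0,\qquad g_{k-1}=(1-q_k)g_k+p_k.\tag{6}$$

Thus $\gamma_k=g_k/e_k$ is the probability that an examination of position $k$ is revealed by a later click.

For each logged ranking, compute $\hat\gamma_{ik}$ from $\hat R$ by Eq. 6. With $d=y_{ik}$, define a weight and a leave-one-out DR estimate of $q_{ik}$:

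$$\kappa_{ik}=\frac1{\max(\hat\gamma_{ik},1-\hat\gamma_{ik})},\qquad \tilde q_{ik}=\hat q_{ik}+\frac{\alpha_k}{e_k}\cdot\frac1{N-1}\sum_{j\ne i}r_j(d).$$

Our estimator adds one control variate to DR:

$$\hat{\mathcal R}_{\rm LC}=\hat{\mathcal R}_{\rm DR}+\frac1N\sum_{i,k}w_{y_{ik}}\kappa_{ik}\Big[\underbrace{Z_{ik}(c_{ik}-\tilde q_{ik})}_{\text{revealed treatment}}-\hat\gamma_{ik}\underbrace{(c_{ik}-e_k\tilde q_{ik})}_{\text{expected treatment}}\Big].\tag{7}$$

Where later clicks are unlikely, it relies mainly on the expected treatment. Once $\hat\gamma_{ik}\ge1/2$, an impression's own click enters its term only through the revealed treatment. Since $1\le\kappa_{ik}\le2$, we never divide by a small probability of a later click.

Eq. 7 has the form $\sum_d\omega_d\hat\mu_d$, with labels $\hat\mu_d$ that do not depend on $\omega$. They take $O(NK+|D|)$ time to compute and can replace the DR labels in an LTR objective.

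### 5.2 Theoretical Properties of the Last-Click Estimator

Theorem A.1 shows that the unbiasedness condition is unchanged for scanning users:

$$\text{Eq. 2}\ \longrightarrow\ \mathbb E[\hat{\mathcal R}_{\rm LC}]=\mathcal R.$$

Theorem A.4 bounds the variance for every logging policy. With $M=\sum_d\rho_d/\hat\rho_d^2$,

$$\hat R=R\ \longrightarrow\ \mathbb V[\hat{\mathcal R}_{\rm LC}]\le\Big(2+\frac{4M}{N-1}\Big)\frac VN.\tag{8}$$

An exact regression model is not needed asymptotically. If all propensities are correct, $\hat R$ can be fitted on a vanishing fraction of the log. The resulting estimator is exactly unbiased and satisfies $\limsup_N N\,\mathbb V\le2V$ at every $R$ (Corollary A.5).

## 6 Results: The Limits of Further Improvement

### 6.1 The Factor Two Is Optimal

For every $\delta>0$, Theorem B.1 gives a scanning instance with deterministic logging and no trust-bias on which every unbiased estimator satisfies

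$$\mathbb V[\hat{\mathcal R}]\ge(2-\delta)V/N\quad\text{for every }N.\tag{9}$$

This includes estimators supplied with a regression model that is exact on that instance. An estimator that also observes examination achieves $V/N$ there. The remaining factor two is therefore caused by the missing treatment.

### 6.2 An Assumption on Joint Examination Is Necessary

DR stays unbiased however examinations depend on each other, whereas Eq. 7 can be biased if users skip positions. This trade-off is unavoidable. Under deterministic logging with all $e_k<1$, any estimator that is unbiased for every $Q$ with the given marginals has at least the variance of DR (Theorem B.2). It therefore inherits the factor in Eq. 5.

### 6.3 The Number of Impressions Required

The bound in Eq. 8 is close to $2V/N$ only when $N\gg M$. For scanning users and deterministic logging, a constant factor can be reached sooner. Theorem C.1 gives an unbiased estimator that needs no regression model and satisfies, at every $R$,

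$$\mathbb V[\hat{\mathcal R}]\le\big(37+2K\exp(-ne_K/24)\big)\frac Vn,\qquad n=\lfloor N/2\rfloor.\tag{10}$$

Hence order $(\log K)/e_K$ impressions suffice. This order cannot be lowered in general. On the all-or-nothing instance with $e\le1/2$ and $q=1/2$, every unbiased estimator loses a factor $\sqrt K/2$ whenever $1\le Ne\le\frac14\log_2K$ (Theorem C.2).

### 6.4 General Examination Behavior

Let $\mathcal F$ be the support of $Q$. Its VC dimension is the largest number of positions on which every examination pattern can occur. Scanning has dimension at most one. A page with $h$ carousels, each scanned to its own depth, has dimension at most $h$, however the depths depend on each other.

Suppose $Q$ is known, $\mathcal F$ has VC dimension at most $h\ge1$, and $\hat R\in(0,1)^D$. Theorem D.3 gives an estimator that is unbiased under Eq. 2 and satisfies

$$\hat R=R\ \longrightarrow\ \mathbb V[\hat{\mathcal R}]\le\frac{Ch}{1-p_{\max}}\cdot\frac VN+O(N^{-2}).\tag{11}$$

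Here $p_{\max}$ is the largest click probability and $C$ is an absolute constant. The constant in the remainder depends on the instance.

Conversely, Theorem D.4 gives an instance of dimension $h$, with click probabilities $1/8$, on which every unbiased estimator has variance at least $(h/21)V/N$. The order $h$ is thus optimal in the worst case. Individual distributions, such as independent examination, can be much easier.

## 7 Conclusion

With known bias parameters and exact regression estimates, using the expected treatment can cost a factor approaching $K$ in variance for scanning users. The last click reduces the worst-case asymptotic factor to two, and no unbiased estimator reduces it further.

These are worst-case guarantees for estimation, and we report no experiments. When correlations are weak, Eq. 7 can have higher variance than DR. Our analysis also excludes users whose clicks change how far they scan. Finding the sharp constant for those users remains open.

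# Appendices

## A Bias and Variance of the Last-Click Estimator

Users are scanning throughout this appendix.

**Theorem A.1.** *The bias of Eq. 7 is*

$$\sum_d\omega_d\zeta_d-\mathbb E_y\sum_kw_{y_k}\kappa_k\alpha_k(\gamma_k-\hat\gamma_k)\zeta_{y_k}.$$

*In particular, it is zero under Eq. 2.*

*Proof.* Condition on $y_i$. Then $\tilde q_{ik}$ is independent of $c_i$ and has mean $q_k+(\alpha_k/e_k)\zeta_{y_{ik}}$. Since $Z_kc_k=Z_kY_k$, we have $\mathbb E[Z_kc_k]=g_kq_k$. The bracket in Eq. 7 therefore has mean

$$(g_k-\hat\gamma_ke_k)(q_k-\mathbb E\tilde q_{ik})=-\alpha_k(\gamma_k-\hat\gamma_k)\zeta_{y_{ik}}.$$

Average over $y_i$ and add the bias of DR. ∎

For a fixed ranking, define $U_k=Z_k(c_k-q_k)$ and $W_k=c_k-p_k-U_k$. Note that $\gamma_k<1$, because all $q_j<1$.

**Lemma A.2.** *For all real $a_k,b_k$,*

$$\mathbb E\Big(\sum_k (a_kW_k+b_kU_k)\Big)^2\le\sum_kp_k(1-p_k)\Big[a_k^2\,\frac{4/3+4\gamma_k^2}{1-\gamma_k}+\gamma_k\max(4a_k^2,b_k^2)\Big].$$

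*Proof.* For $l\ge1$, the event $\{L=l\}$ depends only on $T,Y_l,\dots,Y_K$, and on it $c_k=Y_k$ for $k<l$. Given $L$, the clicks above $L$ are thus independent Bernoulli variables with means $q_k$. Consequently, the $U_k$ are orthogonal to each other and to every function of $L$, and

$$\mathbb EU_k^2=\gamma_kp_k(1-q_k).$$

Put $s_k=1-e_k$ and $\ell_k=P(L=k)=p_k(1-\gamma_k)$. The variable $W_k$ is a function of $L$. The following table gives its values and defines $A_k$ and $B_k$.

| | $L<k$ | $L=k$ | $L>k$ |
|---|---|---|---|
| $W_k$ | $-p_k$ | $1-p_k$ | $q_ks_k$ |
| $A_k$ | $-p_k$ | $p_kP(L<k)/\ell_k$ | $0$ |
| $B_k$ | $0$ | $-q_ks_kg_k/\ell_k$ | $q_ks_k$ |

All three have mean zero. Since $W_k=A_k+B_k$ off the event $\{L=k\}$, the identity holds on that event too.

Let $j<k$. The variable $A_k$ is constant on the support of $A_j$, and $B_j$ is constant on the support of $B_k$. Hence $(A_k)$ and $(B_k)$ are each orthogonal families. Using $P(L<k)\le1-p_k$ and $s_k^2\le s_k\le1-p_k$, we obtain

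$$\mathbb EA_k^2=\frac{p_k^2P(L<k)P(L\le k)}{\ell_k}\le\frac{p_k(1-p_k)}{1-\gamma_k},$$

$$\mathbb EB_k^2=q_k^2s_k^2\Big(g_k+\frac{g_k^2}{\ell_k}\Big)\le\gamma_kp_kq_ks_k+\frac{\gamma_k^2\,p_k(1-p_k)}{1-\gamma_k}.$$

Because $(x+x')^2\le\frac43x^2+4x'^2$, the left side of the lemma is at most

$$\sum_k\Big(\tfrac43a_k^2\,\mathbb EA_k^2+4a_k^2\,\mathbb EB_k^2+b_k^2\,\mathbb EU_k^2\Big).$$

Substitute the three moments and use $q_ks_k+(1-q_k)=1-p_k$. ∎

**Corollary A.3.** *Let $\kappa_k=1/\max(\gamma_k,1-\gamma_k)$ and $\xi_k=(1-\kappa_k\gamma_k)(c_k-p_k)+\kappa_kU_k$. For all real $t_k$,*

$$\mathbb E\Big(\sum_kt_k\xi_k\Big)^2\le2\sum_kt_k^2\,p_k(1-p_k).$$

*Proof.* Dropping indices, $\xi=aW+bU$ with $a=1-\kappa\gamma$ and $b=a+\kappa$. By homogeneity, it suffices to bound the bracket in Lemma A.2 by $2$.

If $\gamma\ge1/2$, then $a=0$ and $b=1/\gamma$, so the bracket equals $1/\gamma\le2$. If $\gamma<1/2$, then $a=(1-2\gamma)/(1-\gamma)\in[0,1]$ and $b=2$. The bracket then equals

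$$\frac{(1-2\gamma)^2(4/3+4\gamma^2)}{(1-\gamma)^3}+4\gamma=2-\frac{2(1-2\gamma)(1-3\gamma)^2(1+\gamma)}{3(1-\gamma)^3}\le2.\qquad∎$$

**Theorem A.4.** *If $\hat R=R$, the last-click estimator satisfies Eq. 8.*

*Proof.* Here $\hat\gamma=\gamma$, so the bracket in Eq. 7 equals $U-\gamma(c-p)-(Z-g)(\tilde q-q)$. Let $z_i(d)=\kappa_{ik}(\alpha_k/e_k)(Z_{ik}-g_{ik})$ if $y_{ik}=d$, and let it be zero if $d$ is not displayed. Then

$$\hat{\mathcal R}_{\rm LC}-\mathcal R=\frac1N\sum_{i,k}w_{y_{ik}}\xi_{ik}-\frac1{N(N-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=\sum_dw_dz_i(d)r_j(d).$$

The first term has mean zero, and variance at most $2V/N$ by Corollary A.3.

Both $z_i(d)$ and $r_j(d)$ have mean zero, so $H_{ij}$ has mean zero given any single impression. The second term is therefore uncorrelated with the first. Summands with different unordered pairs $\{i,j\}$ are also uncorrelated, so its variance is at most $2\,\mathbb EH_{12}^2/(N(N-1))$.

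Since $\kappa^2\gamma\le2$ and $\alpha_k\le e_k$, we have $\mathbb Ez_1(d)^2\le2\rho_d$. Also $V=\sum_d\omega_d^2\,\mathbb Er_2(d)^2$. Independence, Minkowski's inequality and Cauchy–Schwarz give

$$\|H_{12}\|_2\le\sum_d\frac{\sqrt{2\rho_d}}{\hat\rho_d}\,|\omega_d|\,\|r_2(d)\|_2\le\sqrt{2MV}.\qquad∎$$

**Corollary A.5.** *Suppose $\hat\rho=\rho$ and $N\ge4$. Compute $\hat R$ by IPS on the first $\lfloor\sqrt N\rfloor$ impressions, truncate it to $[0,1]$, and apply Eq. 7 to the others. This estimator is unbiased, and $\limsup_NN\,\mathbb V\le2V$ at every $R$.*

*Proof.* By Theorem A.1 the estimator is unbiased given $\hat R$, so its variance is the mean conditional variance. Given $\hat R$, it is a U-statistic of order two in the remaining $N'$ impressions. Its kernel is bounded and continuous in $\hat R\in[0,1]^D$.

The conditional variance is therefore $v(\hat R)/N'+O(N'^{-2})$ uniformly in $\hat R$, with $v$ bounded and continuous. Theorem A.4 gives $v(R)\le2V$. Finally, $\hat R\to R$ in probability and $N'/N\to1$. ∎

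## B Lower Bounds on Variance

We use the Cramér–Rao inequality in the following form. Take a smooth path of distributions with a common finite support and Fisher information $I$ per impression. Every unbiased estimator has variance at least $\dot{\mathcal R}^2/(NI)$, where dots denote derivatives along the path.

**Theorem B.1.** *For every $\delta>0$, Eq. 9 holds for all unbiased estimators on some scanning instance with deterministic logging, no trust-bias and ECP weights.*

*Proof.* We build an instance with $\gamma_k=1/3$ for $k<K$, where the bracket in Corollary A.3 equals $2$.

*The instance.* Fix $q\in(0,1/2)$ and set

$$e_k=(1+2q)^{-k}\ \ (0\le k\le K),\qquad R_k=q\ \ (k<K),\qquad R_K=(1+2q)/3.$$

Backward induction in Eq. 6 gives $g_k=e_k/3$ for $0\le k<K$. Hence $\ell_0=2/3$, $\ell_K=e_{K-1}/3$, and $\ell_k=2qe_k/3$ otherwise.

Let $\omega_k=\lambda\sqrt{e_k}$, with $\lambda$ chosen so that $\sum_{k\ge1}\omega_k=\sum_{k\ge1}e_k$. Both sequences decrease, and $e_k-\omega_k$ changes sign once, from positive to negative. Thus $(e_k)$ majorizes $(\omega_k)$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, a majorized vector is a convex combination of permutations of the majorizing vector. So $\omega$ is the ECP weight vector of a stochastic policy.

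*The path.* Put $\eta=\sqrt{1+2q}-1$ and move $R$ in the direction

$$v_k=\frac{3(\eta+q)}{2\sqrt{e_k}}\ \ (k<K),\qquad v_K=\frac{\sqrt{e_{K-1}}}{e_K}.$$

Differentiating Eq. 6 gives $\dot g_{k-1}=(1-q_k)\dot g_k+(e_k-g_k)v_k$. By induction, $\dot g_k=\sqrt{e_k}$ for $0\le k<K$. Hence $\dot\ell_0=-1$, $\dot\ell_K=\sqrt{e_{K-1}}$, and $\dot\ell_k=\eta\sqrt{e_k}$ otherwise.

*The information.* An impression consists of $L$ and the conditionally independent clicks above it. Therefore

$$I=\sum_{k=0}^K\frac{\dot\ell_k^2}{\ell_k}+\sum_{k=1}^{K-1}\frac{g_kv_k^2}{q(1-q)}=\frac92+\frac{K-1}q\Big[\frac{3\eta^2}2+\frac{3(\eta+q)^2}{4(1-q)}\Big].$$

Moreover, $\dot{\mathcal R}\ge\frac32\lambda(K-1)(\eta+q)$ and $V\le\lambda^2((K-1)q+1)$. It follows that

$$\liminf_{K\to\infty}\frac{\dot{\mathcal R}^2}{IV}\ge\frac{\frac94(\eta+q)^2}{\frac32\eta^2+\frac{3(\eta+q)^2}{4(1-q)}}.$$

As $q\to0$ we have $\eta/q\to1$, and the right side tends to $9/(3/2+3)=2$. Choose $q$ small, then $K$ large. ∎

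**Theorem B.2.** *Assume deterministic logging and $e_k<1$ for all $k$. An estimator that is unbiased for every $Q$ with marginals $(e_k)$ has at least the variance of DR, at every such $Q$ and every $R$.*

*Proof.* The distribution of $c$ is parametrized by its moments $m_S=Q(O\supseteq S)\prod_{k\in S}q_k$ for nonempty $S$. Start from independent examination and perturb these moments slightly in any direction. Set $q_k=m_{\{k\}}/e_k$ and $Q(O\supseteq S)=m_S/\prod_{k\in S}q_k$. By inclusion–exclusion and continuity, this defines a valid $Q$ with marginals $(e_k)$. So the model contains an open subset of the probability simplex on $\{0,1\}^K$.

Average the estimator over all orderings of the impressions, which does not increase its variance. Its difference from DR is now a function of the counts of the $2^K$ click patterns. The mean of this difference is a homogeneous polynomial in the pattern probabilities, and it vanishes on an open subset of the simplex. All its coefficients are therefore zero, so the averaged estimator equals DR. ∎

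## C Finite-Sample Bounds

**Theorem C.1.** *For scanning users and deterministic logging, some unbiased estimator satisfies Eq. 10 at every $R$.*

*Proof.* From the first $n$ impressions, compute

$$n_k=\sum_iZ_{ik},\qquad\bar q_k=\frac1{n_k}\sum_iZ_{ik}c_{ik},\qquad\lambda_k=\min\Big(1,\frac{2n_k}{ne_k}\Big),$$

with $\bar q_k=0$ if $n_k=0$. Let $\bar c_k$ be the click rate in the next $n$ impressions. The estimator is

$$\sum_kw_k\big(\lambda_ke_k\bar q_k+(1-\lambda_k)\bar c_k-\beta_k\big).$$

Condition on $L_1,\dots,L_n$. This fixes $n_k$ and $\lambda_k$, and the clicks entering the $\bar q_k$ are independent with means $q_k$. The conditional mean is therefore $\mathcal R$. The conditional variance is

$$\sum_{k:\,n_k>0}\frac{w_k^2\lambda_k^2e_k^2q_k(1-q_k)}{n_k}+\frac1n\mathbb V\Big[\sum_kw_k(1-\lambda_k)c_k\Big].$$

The first sum is at most $2V/n$, since $\lambda_k^2/n_k\le2/(ne_k)$.

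Split the second sum into positions with $\gamma_k\le3/4$ and the rest. Lemma A.2 with $a_k=b_k$ bounds the variance of the first part by $52V/3$. Cauchy–Schwarz bounds that of the other part by

$$K\sum_{k:\,\gamma_k>3/4}\mathbb 1[\lambda_k<1]\,w_k^2\,p_k(1-p_k).$$

For these $k$, the binomial variable $n_k$ has mean above $3ne_k/4$. Chernoff's bound gives $P(\lambda_k<1)\le\exp(-ne_k/24)$. Combine the two parts at the cost of a factor two, take expectations, and use $2+104/3<37$. ∎

**Theorem C.2.** *On the all-or-nothing instance with $e\le1/2$ and $q=1/2$, every unbiased estimator has $N\,\mathbb V/V\ge\frac K2\,Ne\,4^{-Ne}$.*

*Proof.* Letting $R\to0$ shows that the estimator equals zero on a log without clicks. At $q=1/2$, that log has probability at least $(1-e)^N\ge4^{-Ne}$, and $\mathcal R=Ke/2$. Thus $\mathbb V\ge4^{-Ne}(Ke/2)^2$, while $V\le Ke/2$. ∎

## D Examination Families of Bounded VC Dimension

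In D.1–D.3, $\mathcal F$ has VC dimension at most $h\ge1$. The letter $C$ denotes absolute constants that may change between uses. Fix a ranking and a point $q\in(0,1)^K$. For a direction $u$, consider the path $q_k\exp(\theta u_k)$, with derivatives taken at $\theta=0$.

**Lemma D.1.** *Let $A$ be a set of positions on which $u_k\in[1/2,1]$, and put $m(F)=\sum_{k\in F\cap A}q_k$. There is a randomized statistic $f$ of the clicks in $A$ such that, for every $O\in\mathcal F$ and with $m=m(O)$,*

$$\partial_\theta\mathbb E[f\mid O]\ge m/4,\qquad\mathbb E[f^2\mid O]\le Chm,\qquad|\mathbb E[f\mid O]|\le C\min(m,h^{3/4}m^{1/4}).$$

*Proof.* Draw $\tau$ uniformly from $[0,1]$. Retain each click $k\in A$ independently with probability $\exp(-\tau u_k)$, and call the retained set $c'$. For a constant $b\ge1$ chosen below, define

$$\Lambda=\min\{m(F):F\in\mathcal F,\ F\supseteq c'\},\qquad G=(\Lambda-bh)_+,\qquad f=\sum_{k\in A}c_k-G.$$

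Condition on $O$ and put $X=m-\Lambda\ge0$. Let $P_s$ denote the distribution under which each $k\in O\cap A$ enters $c'$ independently with probability $q_k\exp(su_k)$.

*A tail bound.* We claim that for $m\ge h$, $s\in[-1,0]$ and $x\ge24$,

$$P_s(X\ge x)\le2(3m/h)^h\,2^{-x/6}.\tag{12}$$

Each inclusion probability is at least $q_k/3$. We may therefore couple $c'$ to contain the support of a Poisson process $\Pi$ with intensity $q_k/3$ on $O\cap A$. If $X\ge x$, the minimizing $F$ has $m(O\setminus F)\ge x$ and $\Pi(O\setminus F)=0$. By Chebyshev's inequality, an independent copy $\Pi'$ puts at least $x/6$ points in that set with probability at least $1/2$.

Now condition on the $\nu$ points of $\Pi+\Pi'$. Each belongs to $\Pi'$ independently with probability $1/2$. By the Sauer–Shelah lemma, the sets $O\setminus F$ select at most $\sum_{i\le h}\binom\nu i$ different subsets of these points. A subset with at least $x/6$ points lies entirely in $\Pi'$ with probability at most $2^{-x/6}$. Finally,

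$$\mathbb E\sum_{i\le h}\binom\nu i=\sum_{i\le h}\frac{(2m/3)^i}{i!}\le(3m/h)^h.$$

A union bound proves Eq. 12. Integrating it gives $\|X\|_2\le C_0h\log(3m/h)$ under each such $P_s$, with $C_0$ absolute. Choose $b$ so that $C_0\log(3z)\le z/4$ for all $z\ge b$.

*Case $m\le bh$.* Here $G=0$. The statistic has mean $m$, second moment at most $m+m^2$, and derivative at least $m/2$. All three claims follow.

*Case $m>bh$.* Put $\phi(s)=\mathbb E_sG$. Along the path, the mean of $G$ is $\int_0^1\phi(\theta-\tau)\,d\tau$. Its derivative is

$$\phi(0)-\phi(-1)\le(m-bh)-(\mathbb E_{-1}\Lambda-bh)=\mathbb E_{-1}X\le m/4.$$

The click count has derivative at least $m/2$, which proves the first claim.

For the other two, write $f=(\sum_{k\in A}c_k-m)+(m-G)$. The first part has mean zero and variance at most $m$. Also $0\le m-G\le bh+X$, so $\|m-G\|_2\le Ch^{3/4}m^{1/4}$. Since $m\ge h$, both claims follow. ∎

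**Lemma D.2.** *The Fisher information matrix $J$ of the clicks with respect to $q$ satisfies $J\succeq\operatorname{diag}(e_k/q_k)/(Ch)$.*

*Proof.* Fix $u\ne0$. Group its nonzero coordinates by the sign $\sigma$ and integer $j$ for which $\sigma u_k\in(2^{j-1},2^j]$. Apply Lemma D.1 to each group with direction $u/(\sigma2^j)$ and independent randomization. Call the resulting statistics $f_{\sigma j}$ and masses $m_{\sigma j}$. Define

$$f=\sum_{\sigma,j}\sigma2^jf_{\sigma j},\qquad\Gamma=\sum_{\sigma,j}4^jm_{\sigma j}(O)\ge\sum_{k\in O}q_ku_k^2.$$

Given $O$, the groups are independent. Hence $\partial_\theta\mathbb E[f\mid O]\ge\Gamma/4$ and $\mathbb V[f\mid O]\le Ch\Gamma$.

If $\Gamma=0$ then $f=0$. Otherwise, put $z_j=2^j\sqrt{h/\Gamma}$ and use $m_{\sigma j}\le4^{-j}\Gamma$ to obtain

$$|\mathbb E[f\mid O]|\le C\sqrt{h\Gamma}\sum_{j\in\mathbb Z}\min\big(z_j^{-1},z_j^{1/2}\big)\le C\sqrt{h\Gamma}.$$

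Thus $\mathbb Ef^2\le Ch\,\mathbb E\Gamma$. Let $v_k=q_ku_k$. Cauchy–Schwarz between $f$ and the score of the path gives

$$v^\top Jv\ge\frac{(\partial_\theta\mathbb Ef)^2}{\mathbb Ef^2}\ge\frac{\mathbb E\Gamma}{Ch}\ge\frac1{Ch}\sum_k\frac{e_kv_k^2}{q_k}.\qquad∎$$

**Theorem D.3.** *If $Q$ is known and $\hat R\in(0,1)^D$, there is an estimator that is unbiased under Eq. 2 and satisfies Eq. 11.*

*Proof.* For each ranking $y$, let $S_y(c)$ and $J_y$ be the score vector and information matrix at $\hat q$. Put $a_k=w_{y_k}e_k$ and $F_y=a^\top J_y^{-1}S_y$. At $q=\hat q$, the statistic $F_y$ has mean zero and its mean has gradient $a$. By Lemma D.2, its variance there is

$$a^\top J_y^{-1}a\le Ch\sum_kw_{y_k}^2\hat p_k.\tag{13}$$

Given $O$, the mean of $F_y$ is multilinear in $(q_k)_{k\in O}$. Expanding in $\Delta=q-\hat q$ therefore gives

$$\mathbb E_qF_y=\sum_ka_k\Delta_k+\sum_k\Delta_kP_{yk}(q),\qquad P_{yk}(\hat q)=0.$$

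Each $P_{yk}$ is a linear combination of monomials $\prod_{j\in B}q_j$ with $Q(O\supseteq B)>0$. Replace every such monomial by $\prod_{j\in B}c_j/Q(O\supseteq B)$. This yields a statistic $\hat P_{yk}(c)$ with mean $P_{yk}(q)$. The estimator is

$$\sum_d\omega_d\hat R_d+\frac1N\sum_i\Big[F_{y_i}(c_i)-\sum_k\hat P_{y_ik}(c_i)\,(\tilde q_{ik}-\hat q_{ik})\Big].$$

Under Eq. 2 and given $y_i$, the difference $\tilde q_{ik}-\hat q_{ik}$ is independent of $c_i$ and has mean $\Delta_k$. The bracket then has conditional mean $\sum_ka_k\Delta_k$, the same as the DR correction. This proves unbiasedness.

At $\hat R=R$, both factors of each subtracted product have mean zero. As in Theorem A.4, their total is uncorrelated with the average of the $F_{y_i}$ and has variance $O(N^{-2})$. Eq. 13 and $p_k\le p_k(1-p_k)/(1-p_{\max})$ complete the proof. ∎

**Theorem D.4.** *For every $h\ge1$, there is an instance with known $Q$, VC dimension $h$ and click probabilities $1/8$ on which every unbiased estimator has variance at least $(h/21)V/N$.*

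*Proof.* Take $K=h$, deterministic logging and no trust-bias. Draw an attention level $X$ with density $3(1-x)^2$ on $[0,1]$, and examine each position independently with probability $X$. Then $e_k=\omega_k=1/4$, and every subset can be examined.

Consider the path $R_k=\theta$. For a statistic $f$, let $\Phi(z)$ be its mean under independent Bernoulli$(z)$ clicks. Integration by parts gives

$$\theta\,\partial_\theta\mathbb Ef=\int_0^13x(1-x)^2\,\partial_x[\Phi(\theta x)]\,dx=-\int_0^13(1-x)(1-3x)\Phi(\theta x)\,dx.$$

Since $\int_0^1(1-3x)^2dx=1$, Cauchy–Schwarz bounds the absolute value by $\sqrt{3\,\mathbb Ef^2}$. Taking $f$ to be the score yields $I\le3/\theta^2$.

At $\theta=1/2$ we have $I\le12$, $\dot{\mathcal R}=h/4$ and $V=7h/64$. The Cramér–Rao bound is therefore at least $h^2/(192N)=(h/21)V/N$. ∎
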